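# On the Lower Bound of K-Means Local Optimums: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

*The $k$-means algorithm is usually restarted many times, so it is useful to recognize a poor run before it converges. Zhang, Dai and Tung gave a test for this purpose. Suppose the current centers are the means of a partition of the data set $P$ into nonempty clusters, and an explicit function $f$ is positive at some $\Delta>0$. Then no center ever moves farther than $\Delta$ from its current position, and the cost drops by at most $|P|\Delta^2$. Their proof surrounds the current solution with a barrier of higher cost and shows that the algorithm cannot cross it. We replace this argument with a short induction based on the triangle inequality. Under the same hypothesis, the new proof gives the stronger bounds $\Delta/2$ and $|P|\Delta^2/4$.*

## 1 Introduction

The $k$-means algorithm [5] is a standard way to cluster a data set $P$ in Euclidean space. It alternates between sending each point to a nearest center and moving each center to the mean of its points. The quality of the outcome depends on the initial centers, so in practice one makes several runs and keeps the best.

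Much of this work goes into runs that are later discarded. Zhang, Dai and Tung [9] showed how to detect such runs early. From the current clusters and their means they compute an *incremental function* $f$. Their main theorem [9, Theorem 3] says that if $\Delta>0$ and $f(\Delta)>0$, then the remaining iterations reduce the cost by at most $|P|\Delta^2$.

The difficulty is to show that the centers stay close to their current positions. In [9] this is done in the $kd$-dimensional space of center sets, through five statements. The cost is controlled along the segment between consecutive iterates (Lemma 2 there), which shows that the algorithm cannot cross a boundary of higher cost (Theorem 1). The current cost is then compared with the cost on each boundary face of a product of balls (Lemmas 3 and 4, Theorem 2).

In this paper, we confine the centers without looking at the cost. The proof has two steps. First, $f(\Delta)>0$ implies a linear inequality for the points that could change cluster. Second, this inequality shows that if all centers are within $\Delta/2$ of their current positions, then the same is true one iteration later. No intermediate center sets, boundary estimates or monotonicity of the cost are needed. The lower bound follows as in [9], with an error term four times smaller.

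Section 2 fixes the notation and states the theorem of [9]. Section 3 contains the whole proof. Section 4, on which the proof does not depend, determines the best constants. Section 5 discusses earlier work, and Section 6 concludes.

## 2 Problem and Intuition

Let $P$ be a finite data set in $\mathbb R^d$, with repeated points allowed, and let $k\ge2$. The cost of an indexed center set $M=\{m_1,\dots,m_k\}$ is
$$C(M,P)=\sum_{p\in P}\min_i\|p-m_i\|^2 .$$
For a single center $q$ we write $C(q,P)$. The mean of a nonempty set $S$ is denoted by $c(S)$. We use one standard identity (see, e.g., [3]).

**Lemma 1** *For nonempty $S$ and any point $q$, $\;C(q,S)=C(c(S),S)+|S|\,\|q-c(S)\|^2$.*

*Proof:* Expand $\|(p-c(S))+(c(S)-q)\|^2$ and sum over $p\in S$. The cross terms add up to zero. $\square$

### 2.1 K-Means Algorithm

An *iteration* from a center set $N=\{n_1,\dots,n_k\}$ assigns every point to a nearest center, with ties broken arbitrarily. This gives clusters $S_1,\dots,S_k$, and each $n_i$ is then replaced by $c(S_i)$. No rule for empty clusters is needed, because we will prove that none occurs. The algorithm *converges to* $M'$ if it reaches $M'$ and the next iteration leaves $M'$ unchanged.

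Throughout the paper, the current state is a partition of $P$ into nonempty clusters $L_1,\dots,L_k$, together with the center set $M$ given by $m_i=c(L_i)$. We put
$$\ell=\min_i|L_i|,\qquad R(M,r)=\{N:\ \|n_i-m_i\|\le r\text{ for all }i\}.$$

### 2.2 The Incremental Function

For $p\in L_i$, the distances to its own center and to the nearest other center are
$$a(p)=\|p-m_i\|,\qquad b(p)=\min_{j\ne i}\|p-m_j\|.$$
We omit the argument $p$ when it is clear, and write $x_+=\max\{x,0\}$. The incremental function is
$$f(\Delta)=\ell\Delta^2-\sum_{p\in P}g_p(\Delta),$$
where
$$
g_p(\Delta)=\begin{cases}
(a+\Delta)^2-(b-\Delta)_+^2-(a^2-b^2) & \text{if } b<a,\\
(a+\Delta)^2-(b-\Delta)_+^2 & \text{if } a\le b<a+2\Delta,\\
0&\text{otherwise.}
\end{cases}
$$
This is the left side of inequality (3) of [9]. In the notation used there, the three cases are the sets $P_1,P_2,P_3$, and the two formulas are $Y(p)-X(p)$ and $Z(p)$. Our $a$ is $d_1$, while $b$ is $d_2$ on $P_1$ and $d_3$ elsewhere.

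The result to be proved is the following.

**Theorem (Zhang, Dai and Tung [9])** *If $\Delta>0$, $f(\Delta)>0$, and the algorithm started at $M$ converges to $M'$, then $M'\in R(M,\Delta)$ and $C(M',P)\ge C(M,P)-|P|\Delta^2$.*

The idea of our proof is that the vectors $p-m_i$ cancel over $L_i$. Hence only the points that enter or leave this cluster can pull its mean away from $m_i$. The hypothesis $f(\Delta)>0$ limits their total pull.

## 3 Invariant Region and Lower Bound

In this section we fix $\Delta>0$ with $f(\Delta)>0$, and set
$$r=\Delta/2,\qquad Q=\{p\in P:\ b(p)\le a(p)+\Delta\}.$$

### 3.1 A Linear Condition

**Lemma 2** $\displaystyle\sum_{p\in Q}\big(a(p)+r\big)<\ell r$.

*Proof:* Every $p\in Q$ satisfies
$$g_p(\Delta)\ \ge\ (a+\Delta)^2-a^2\ =\ 2\Delta(a+r).$$
If $b<a$, this holds because $(b-\Delta)_+\le b$. If $a\le b\le a+\Delta$, it holds because $(b-\Delta)_+\le a$. For $p\notin Q$, either $0<b-\Delta<a+\Delta$ or $g_p(\Delta)=0$, so $g_p(\Delta)\ge0$. Thus $f(\Delta)>0$ gives $2\Delta\sum_{p\in Q}(a+r)<\ell\Delta^2$. Divide by $2\Delta$. $\square$

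### 3.2 An Invariant Region

**Lemma 3** *An iteration from any $N\in R(M,r)$ produces nonempty clusters and a center set in $R(M,r)$.*

*Proof:* Let $S_1,\dots,S_k$ be the clusters produced. If $p\in L_j\cap S_i$ with $j\ne i$, then
$$b(p)\le\|p-m_i\|\le\|p-n_i\|+r\le\|p-n_j\|+r\le a(p)+2r. \tag{1}$$
In particular, every point that has changed cluster lies in $Q$.

Fix $i$. The incoming points $I=S_i\setminus L_i$ and the outgoing points $O=L_i\setminus S_i$ form disjoint subsets of $Q$. Using $\sum_{p\in L_i}(p-m_i)=0$, then (1), and then Lemma 2, we get
$$
\begin{aligned}
\Big\|\sum_{p\in S_i}(p-m_i)\Big\|
&=\Big\|\sum_{p\in I}(p-m_i)-\sum_{p\in O}(p-m_i)\Big\|\\
&\le\sum_{p\in I}(a+2r)+\sum_{p\in O}a\\
&=\sum_{p\in I\cup O}(a+r)+r|I|-r|O|\\
&<r\big(|L_i|+|I|-|O|\big)=r|S_i|.
\end{aligned}
$$
The inequality is strict, so $S_i$ is nonempty. Dividing by $|S_i|$ gives $\|c(S_i)-m_i\|<r$. $\square$

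### 3.3 Bounding the Local Optimum

**Theorem 1** *Let $M$ consist of the means of a partition of $P$ into $k\ge2$ nonempty clusters, and let $\Delta>0$ satisfy $f(\Delta)>0$. In any run of the $k$-means algorithm from $M$, no cluster becomes empty and every center set lies in $R(M,\Delta/2)$. If the run converges to $M'$, then*
$$C(M',P)\ \ge\ C(M,P)-|P|\Delta^2/4 .$$

*Proof:* Since $M\in R(M,r)$, the first assertion follows from Lemma 3 by induction. Let $S_1,\dots,S_k$ be the clusters at convergence. Then $m'_i=c(S_i)$, and $m'_i$ is a nearest center of $M'$ for every point of $S_i$. By Lemma 1,
$$C(M,P)\le\sum_i C(m_i,S_i)=C(M',P)+\sum_i|S_i|\,\|m_i-m'_i\|^2\le C(M',P)+|P|r^2. \qquad\square$$

Theorem 1 has the same hypothesis as the theorem of [9] and implies both of its conclusions, so the proof is complete.

## 4 Further Tightening

The cost barrier of [9] was not needed above, but it can be used to improve the constant further. Part (i) of the next theorem is the estimate of [9, Lemmas 3 and 4], and we include their argument in our notation. At $\delta=\Delta$ it gives their Theorem 2: if $f(\Delta)>0$, every center set on the boundary of $R(M,\Delta)$ costs more than $M$. Part (ii) adds a convexity observation.

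**Theorem 2** *(i) If $N$ is any center set and $\delta=\max_i\|n_i-m_i\|$, then $C(N,P)-C(M,P)\ge f(\delta)$.*

*(ii) Under the hypotheses of Theorem 1, every center set $N$ of the run satisfies $C(N,P)\ge C(M,P)-\ell\Delta^2/4$.*

*Proof:* (i) Put $h_p(t)=\big((a+t)^2-(b-t)_+^2\big)_+$, so that $g_p(t)=h_p(t)-h_p(0)$ for $t\ge0$. A point $p\in L_i$ is at distance at most $a+\delta$ from $n_i$, and at least $(b-\delta)_+$ from every other center of $N$. Hence
$$\min_j\|p-n_j\|^2\ge\|p-n_i\|^2-h_p(\delta),\qquad\text{while}\qquad \min_j\|p-m_j\|^2=\|p-m_i\|^2-h_p(0).$$
Subtract, sum over $P$, and apply Lemma 1 to each $L_i$:
$$C(N,P)-C(M,P)\ge\sum_i|L_i|\,\|n_i-m_i\|^2-\sum_p g_p(\delta)\ge f(\delta).$$

(ii) The derivative of $(a+t)^2-(b-t)_+^2$ is $2a+2\max\{b,t\}$, which is nondecreasing in $t$. So $h_p$ and $g_p$ are convex, and $g_p(0)=0$. Theorem 1 gives $\delta\le\Delta$, and therefore
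$$\sum_pg_p(\delta)\le\frac{\delta}{\Delta}\sum_pg_p(\Delta)\le\ell\delta\Delta .$$
Thus $f(\delta)\ge\ell(\delta^2-\delta\Delta)\ge-\ell\Delta^2/4$, and (i) applies. $\square$

Neither the factor $1/2$ in the radius $\Delta/2$ nor the factor $1/4$ in $\ell\Delta^2/4$ can be replaced by a smaller absolute constant. To see this, take $d=1$, $k=2$ and an integer $s\ge4$. Let $L_1$ consist of $s$ points at $-1$ and one point at $s$, and let $L_2$ consist of $s+1$ points at $s+1$. This state arises after one iteration from the centers $\{s,s+1\}$. It has $M=\{0,s+1\}$ and $\ell=s+1$.

Let $\Delta=2+1/s$. The point at $s$ has $a=s$ and $b=1$, and all other points have $b-a=s+1\ge2\Delta$. Hence
$$f(\Delta)=s\Delta(\Delta-2)-1=\Delta-1>0 .$$
The next iteration reaches the final center set. It moves the first center by $1$ and lowers the cost from $s+1$ to $(s+1)/(s+2)$. As $s\to\infty$, the ratio of this movement to $\Delta/2$ tends to $1$, and so does the ratio of the cost reduction to $\ell\Delta^2/4$.

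## 5 Related Work

The closest work is that of Zhang, Dai and Tung [9]. The function $f$, the region $R(M,\Delta)$ and the lower bound are theirs, as is the use of Lemma 1 to pass from the movement of the centers to the cost. We know of no earlier simplification of their proof.

The ingredients of Lemma 3 are familiar from two other lines of work. The first speeds up individual iterations. Elkan [1] and Hamerly [2] use triangle inequalities like (1) to identify points whose assignment cannot change when the centers move slightly.

The second studies convergence. Manthey and Röglin [7] express the movement of a center through the points its cluster gains and loses. Kumar and Kannan [4] control the centers one iteration at a time by bounding the effect of misassigned points, under a proximity condition on a target clustering. Related inductions appear in Lu and Zhou [6] for sub-Gaussian mixtures, and in Tang and Monteleoni [8] near stable fixed points.

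Lemma 3 follows this pattern, with the current partition as the reference. What we add is the observation that $f(\Delta)>0$ supplies exactly the inequality that closes such an induction at radius $\Delta/2$.

## 6 Conclusion

When the current centers are the means of nonempty clusters and $f(\Delta)>0$ for some $\Delta>0$, a $k$-means iteration maps $R(M,\Delta/2)$ into itself. This fact follows from the triangle inequality, and it yields the lower bound of Zhang, Dai and Tung with a better constant. Combined with their cost estimate and convexity, it allows the term $|P|\Delta^2$ in their bound to be replaced by $\Delta^2\min_i|L_i|/4$, with no change to the test $f(\Delta)>0$.

## References

[1] C. Elkan. Using the triangle inequality to accelerate $k$-means. In *ICML*, pages 147–153, 2003.

[2] G. Hamerly. Making $k$-means even faster. In *SDM*, pages 130–140, 2010.

[3] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In *Symposium on Computational Geometry*, pages 332–339, 1994.

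[4] A. Kumar and R. Kannan. Clustering with spectral norm and the $k$-means algorithm. In *FOCS*, 2010. arXiv:1004.1823.

[5] S. Lloyd. Least squares quantization in PCM. *IEEE Transactions on Information Theory*, 28:129–137, 1982.

[6] Y. Lu and H. H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.

[7] B. Manthey and H. Röglin. Improved smoothed analysis of the $k$-means method. In *SODA*, 2009. arXiv:0809.1715.

[8] C. Tang and C. Monteleoni. Convergence rate of stochastic $k$-means. arXiv:1610.04900, 2016.

[9] Z. Zhang, B. T. Dai, and A. K. H. Tung. On the lower bound of local optimums in $k$-means algorithm. In *ICDM*, 2006.
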